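# Priors on Linear Demand that Lead Myopic Firms to First-Order Bertrand Equilibrium in Smooth Indecomposable Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can prices reach equilibrium when nobody steers them and each seller merely maximizes expected profit? We study firms that each believe they are a monopolist facing a fixed linear demand curve. A firm sees only its own sales, revises its belief about intercept and slope by Bayes' rule, and charges the myopically optimal price. We construct one lottery over priors such that, if the firms draw from it independently, prices converge almost surely to a point where all the true first-order conditions hold. This is so for any number of firms and for every smooth, indecomposable demand system in which prices and sales respect given bounds and expected profits exceed a given positive floor. If profits are pseudo-concave in own price, the limit is a Bertrand–Nash equilibrium. We need no stability condition on best replies, no imposed experimentation and no absolute continuity. The priors are special, convergence is very slow, and the firms underestimate their sales forever.

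Journal of Economic Literature Classification Numbers: C11, C62, C73, D43, D83.

KEYWORDS: Price adjustment, Bayesian learning, Mis-specification, Bertrand equilibrium, Global stability.

## 1. Introduction

A theory of price formation has to say who changes prices, why they want to, and where the changes lead. The tâtonnement assigns the task to an auctioneer without a motive, and it converges only under restrictions on demand. Arrow (1959) suggested assigning the task to firms, each acting as a monopolist on the basis of what it has learned about its sales. Fisher (1983) and Hahn (1989) developed the suggestion. The aim of this line of work is a process that is decentralized, individually rational and globally stable, and that ends in an equilibrium of the actual economy.

Schinkel, Tuinstra and Vermeulen (2000), henceforth STV, formulate such a process. Each firm conjectures that its sales depend on its own price alone, updates by Bayes' rule and maximizes current expected profit. STV prove convergence under a condition they call 'no statistical surprise': the true law of a firm's observations is absolutely continuous with respect to its subjective law. This leaves two difficulties. The condition ties the priors to the unknown economy. And the limit is a conjectural equilibrium, at which a firm may be far from its true best reply.

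We show that one choice of priors, made without knowledge of the demand system, overcomes both difficulties. The conjectures are the textbook ones: a straight demand curve with unknown intercept and slope, and independent errors. Fix a price interval, a bound on sales and a positive floor for expected profits. We construct priors $\mu^\xi$, indexed by $\xi\in[0,1]$, with the following property. In every smooth and indecomposable market that respects these bounds, and for almost every assignment of indices to firms, prices converge almost surely to a solution of the true first-order conditions. The limit is a Bertrand–Nash equilibrium if profits are pseudo-concave in own price. Indecomposability only says that price effects connect the firms, and it places no restriction on best replies. It even suffices that each firm gives $\mu^\xi$ some positive weight, the remaining weight being placed on more pessimistic curves.

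The mechanism is as follows. A linear demand curve is tangent to an iso-profit hyperbola at its own optimal price. A firm that underestimates demand favours whichever curve predicts the most sales at the price it is charging. Among tangents to one hyperbola, every curve therefore reinforces itself. A tangent to a slightly higher hyperbola can displace it, and can move the price by $d$ at a cost in height of order $d^2$. Hence a bounded set of curves has room for price paths of infinite length. A contest between two such challengers makes the direction of the move depend on true sales. Out of these moves we build a search for equilibrium, which the firms carry out without knowing that they have rivals.

The literature on linear monopoly conjectures, which starts with Kirman (1975), points the other way. Cooper, Homem-de-Mello and Kleywegt (2015) find a continuum of limit prices, and Baek, Farias and Wu (2026) identify initial conditions that lead above the Nash price. Kaji, Kandori and Yamamoto (2026) show that with a Gaussian prior even a correctly specified single decision maker generically fails to learn. Nyarko (1991) obtains cycles from a prior that excludes the true line. Wu and Zeevi (2026) and Light and Wang (2026) do obtain convergence to Nash equilibrium, but they impose price experiments and restrict the demand system.

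In game theory, Kalai and Lehrer (1993) rely on absolute continuity. The closest precedent for our result is Noguchi (2015). He constructs game-independent priors that lead to approximate equilibrium in finite repeated games with perfect monitoring and slightly perturbed payoffs. His priors range over history-dependent strategies. Our firms optimize exactly, observe no rival, and use a stationary model with two parameters. For payoff-based learning in continuous games, Bravo, Leslie and Mertikopoulos (2018) and Bervoets, Bravo and Faure (2020) prove convergence under conditions such as monotonicity, a potential, or strategic complementarity. The impossibility theorem of Hart and Mas-Colell (2003) concerns autonomous dynamics whose state is the action profile, so it does not apply here.

We borrow several ideas. Resting when satisfied, and searching locally before searching globally, come from the non-Bayesian procedures of Foster and Young (2006) and Germano and Lugosi (2007). The transmission of dissatisfaction through payoffs comes from Young (2009) and Babichenko (2012). Priors with rapidly decreasing weights go back to Freedman (1963). Our contribution is to obtain such a search from exact Bayesian profit maximization with linear conjectures.

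Section 2 sets out the model. Sections 3 and 4 show how a prior can guide a single firm. Section 5 constructs the priors, and Section 6 proves convergence. Section 7 describes the limit beliefs and explains why 'no statistical surprise' had to be given up. Three technical proofs are in the Appendices.

## 2. The Model

Fix a price interval $P=[l,u]$ with $0<l<u$, and a bound $\bar x>2/l$ on sales. Prices are measured net of a constant marginal cost.

OBJECTIVE DEMAND

There are $n\ge1$ firms. At date $t=1,2,\dots$ they charge $p_t\in P^n$, and firm $i$ sells
$$x_{it}=X_i(p_t,\omega_t)\in[0,\bar x].$$
The functions $X_i$ are measurable and the shocks $\omega_t$ are i.i.d. Expected sales and profits are
$$D_i(p)=\mathbb E\,X_i(p,\omega),\qquad R_i(p)=p_iD_i(p).$$
We write $\partial_j$ for the derivative with respect to $p_j$.

**Assumption 1.** Each $D_i$ has Lipschitz first derivatives on $P^n$. For some constant $C$ and all $p,p'$,
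$$\mathbb E|X_i(p,\omega)-X_i(p',\omega)|\le C\|p-p'\|.$$

**Assumption 2.** $R_i(p)\ge2$ for all $i$ and all $p\in P^n$.

**Assumption 3.** The market is indecomposable: for every $p\in P^n$ and every nonempty proper set $S$ of firms, there are $j\in S$ and $i\notin S$ with $\partial_jD_i(p)\ne0$.

**Remarks.** Sales may be deterministic, and they may be correlated across firms. Any known positive floor for profits can be made equal to 2 by the choice of a monetary unit. Assumption 3 allows substitutes, complements and competition between neighbours only. ◁

Define the Lipschitz function
$$\Gamma(p)=\max_i\ \max_{y\in\{l,u\}}\ (y-p_i)\,\partial_iR_i(p)\ \ge 0 .$$

**Definition 1.** A *first-order equilibrium* is a vector $p\in P^n$ with $\Gamma(p)=0$. ◁

One exists by Brouwer's theorem, applied to the projection of $p+(\partial_iR_i(p))_i$ on $P^n$. If each $R_i$ is pseudo-concave in $p_i$, first-order equilibria are exactly the Bertrand–Nash equilibria. This covers concave profits and log-concave demand.

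**Example 1.** Take any smooth payoff functions $U_1,\dots,U_n$ on $P^n$, and let sales be deterministic with
$$R_i(p)=2+\epsilon\sum_{j\ne i}p_j+\epsilon^2U_i(p).$$
For $n\ge2$ and small $\epsilon>0$, all the assumptions hold and demand slopes downward. So every smooth game on $P^n$ is strategically equivalent to one of our markets.

For instance, put three firms on a circle, let $c$ be the midpoint of $P$, and take $U_i=-(p_i-c+3(p_{i-1}-c))^2$. The unique equilibrium $(c,c,c)$ is unstable under both gradient and best-reply adjustment. ◁

PERCEIVED DEMAND

Each firm believes that its expected sales are a linear function of its own price. We index a line by its optimal price $r$ and its maximal profit $h$, which we call its *height*. For $\theta=(r,h)$ in $\Theta=P\times[\frac14,1]$, put
$$q_\theta(p)=\frac{2h}{r}-\frac{h}{r^2}\,p .$$
With $\delta(p,r)=|1-p/r|$, conjectured profit is
$$p\,q_\theta(p)=h\,\bigl(1-\delta(p,r)^2\bigr).\tag{1}$$

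We allow either of two error distributions. Up to a term that does not involve $q$, the log-likelihood of sales $x$ under the prediction $q$ is as follows.

* *Normal errors:* $\phi(x,q)=xq-q^2/2$.
* *Binary sales:* $\phi(x,q)=x\log q+(1-x)\log(1-q)$. In this case sales are 0 or 1, $\bar x=1$ and $u<2l$, so that all predictions lie in a compact part of $(0,1)$.

The second case lies within the framework of STV, including their assumptions of compactness, positive likelihoods and a unique optimal price.

In both cases $\phi$ is affine in $x$, and $\partial_q\phi=(x-q)/V(q)$, where $V=1$ or $V=q(1-q)$. Call a pair $(p,D)$ *admissible* if $p\in P$ and $3/(2p)\le D\le\bar x$. All predictions at $p$ are at most $1/p$. Hence, on the range of these predictions,
$$\phi(D,\cdot)\text{ is concave, with derivative bounded below by a positive constant,}\tag{2}$$
uniformly over admissible pairs. In short, the higher prediction fits better.

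EXPECTED PROFITS

Let $\mu_{it}$ be the posterior of firm $i$ after $t$ observations. The price that maximizes its expected profit is
$$p_{i,t+1}=\frac{\int (h/r^2)\,r\,d\mu_{it}}{\int (h/r^2)\,d\mu_{it}} .$$
This is an average of $r$ with weights bounded above and away from zero. So there is a constant $C$ such that, for every interval $J$ meeting $P$,
$$\operatorname{dist}(p_{i,t+1},J)\le C\,\mu_{it}\{r\notin J\}.\tag{3}$$

## 3. Information processing with layered priors

In this section and the next we consider one firm and drop its index. Let $D_t$ be its objective expected sales at date $t$, so that $2/p_t\le D_t\le\bar x$. Put
$$L_t(\theta)=\sum_{\tau\le t}\phi(x_\tau,q_\theta(p_\tau)),\qquad \bar L_t(\theta)=\sum_{\tau\le t}\phi(D_\tau,q_\theta(p_\tau)).$$
The posterior is proportional to $e^{L_t}$ times the prior.

**Lemma 1.** *Almost surely, $\sup_\theta|L_t(\theta)-\bar L_t(\theta)|\le t^{3/4}$ for all large $t$.*

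**Proof.** For fixed $\theta$ the difference is a martingale with bounded increments. By the Azuma–Hoeffding inequality, its modulus exceeds $t^{3/4}/2$ with probability at most $2e^{-c\sqrt t}$. The difference is $O(t)$-Lipschitz in $\theta$. Apply the bound on a $1/t$-net of $O(t^2)$ points, and use the Borel–Cantelli lemma. ◁

LAYERS

Let $d_1,d_2,\dots$ be positive numbers, called *reaches*, with $\sum d_s^2\le\frac12$. Define
$$H_s=\prod_{s'>s}(1-d_{s'}^2).$$
Then $\frac12\le H_0<H_1<\cdots\to1$. By (1), a line of height at most $H_{s-1}$ predicts at most $H_{s-1}/p$ at the price $p$, while
$$q_{(r,H_s)}(p)>H_{s-1}/p\iff\delta(p,r)<d_s.\tag{4}$$

Let $T_1=2$ and $T_{s+1}\ge T_s^5$. *Layer* $s$ is a measure $w_s$ of total mass $e^{-T_s}$ on the lines of height $H_s$. It is of one of two kinds.

* A *finite* layer is given by a finite set $A_s\subset P$ and *handicaps* $\chi(r)$, $r\in A_s$, with minimum 1. The mass of $(r,H_s)$ is proportional to $e^{-\chi(r)T_s}$. Its logarithm is thus $-\chi(r)T_s$, up to an error of at most $\log|A_s|$.
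* In a *diffuse* layer, $1/r$ is uniformly distributed on $[1/u,1/l]$.

A *layered prior* is proportional to $w=w_0+\sum_{s\ge1}w_s$, where $w_0$ is any finite measure on $\{h\le\frac12\}$. Since $\phi$ is bounded,
$$\mu_t\{h\ge H_s\}\le Ce^{Ct-T_s},\tag{5}$$
with $C$ depending only on $P$, $\bar x$ and $\phi$.

Let $t_s$ be the first date at which $\mu_t\{h\ge H_s\}>1/T_s$. By (5), there is a constant $c>0$ such that $t_s\ge cT_s$ whenever $T_s$ is large. Define the sets of dates
$$E_s=\{t:\sqrt{T_s}\le t<\min(t_s,T_s^2)\},\qquad I_s=\{t:\sqrt{T_s}\le t<\min(t_{s+1},T_{s+1}^2)\}.$$
We call $I_s$ *stage* $s$. For large $T_s$ it contains all dates from $\sqrt{T_s}$ to $\lceil\sqrt{T_{s+1}}\rceil$, and in particular those up to $T_s^2$. The stages therefore overlap and cover all late dates.

**Definition 2.** The firm *enters stage $s$ at position $\rho$* if $(\rho,H_{s-1})$ is in the support of $w_{s-1}$ and $|p_{t+1}-\rho|\le T_s^{-1/30}$ for all $t\in E_s$. It is *regular at stage $s$* if $w_0(\Theta)\le s$ and the bound of Lemma 1 holds for all $t\ge\sqrt{T_s}$. ◁

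THE ARRIVAL OF A NEW LAYER

Suppose layer $s$ is finite and $(\rho,D)$ is admissible. The *speed* of $r\in A_s$ is
$$v(r)=\frac{\phi\bigl(D,q_{(r,H_s)}(\rho)\bigr)-\phi\bigl(D,H_{s-1}/\rho\bigr)}{\chi(r)} .$$
If this is positive, the line needs about $T_s/v(r)$ periods to catch up with the best earlier line. We say that $r^*$ *wins at $(\rho,D)$ with margin $\gamma>0$* if $v(r^*)\ge\gamma$ and $v(r^*)\ge v(r)+\gamma$ for all other $r\in A_s$.

In the next two lemmas, $s\ge2$ and $\gamma,\eta>0$ are given. The phrase "for $T_s$ large enough" refers to a bound that depends only on $\gamma$, $\eta$, the heights, the layers $1,\dots,s-1$, and the set and handicaps of layer $s$. The bound does not depend on the market, on $\rho$, on $w_0$, or on the sets, handicaps and masses of later layers.

**Lemma 2.** *Let layer $s$ be finite. The following holds for $T_s$ large enough. Suppose that a firm is regular at stage $s$ and enters it at $\rho$, and that $r^*$ wins at $(\rho,D_{t+1})$ with margin $\gamma$ for every $t\in E_s$. Then the firm enters stage $s+1$ at $r^*$. For all $t\in I_s$, the price $p_{t+1}$ is within $\eta$ of the interval between $\rho$ and $r^*$.*

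**Lemma 3.** *Let layer $s$ be diffuse. For $T_s$ large enough, a firm that is regular at stage $s$ has the following properties.*

*(a) Whatever its earlier history, it enters stage $s+1$ at the price it charges at date $\lceil\sqrt{T_{s+1}}\rceil+1$.*

*(b) If layer $s-1$ is finite and the firm enters stage $s$ at $\rho$, then $|p_{t+1}-\rho|\le\eta$ for all $t\in I_s$.*

The proofs are in Appendices A and B. Part (a) will allow the process to recover from early accidents. Part (b) says that this costs almost nothing when there has been no accident.

## 4. Learning dynamics

Layers can make a firm do two things. The first is to apply any order-preserving map to its position.

If all handicaps equal 1, then by (1), (2) and (4) the winner is the point of $A_s$ that minimizes $\delta(\rho,\cdot)$, provided that this point is unique and $\delta<d_s$ there. In particular, the winner does not depend on $D$.

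**Lemma 4.** *Let $A\subset P$ be finite and let $\psi:A\to P$ be nondecreasing. There is a finite sequence of finite layers, with arbitrarily small sum of squared reaches, with the following property. Starting from any $\rho\in A$, the successive winners exist, do not depend on the admissible values of $D$, lie between $\rho$ and $\psi(\rho)$, and end at $\psi(\rho)$. For finitely many pairs $(A,\psi)$, the same number of layers and the same reaches can be used.*

**Proof.** Put $\psi_\lambda(\rho)=(1-\lambda)\rho+\lambda\psi(\rho)$. Choose a small $\beta>0$ and then a large integer $K$. Use the sets $\psi_\lambda(A)$ for $\lambda=(1-\beta)j/K$, $j=1,\dots,K$, each with reach $2(u-l)/(lK)$. Finish with the set $\psi(A)$ and reach $2\beta(u-l)/l$. All handicaps are 1.

In the first $K$ layers each point travels at most $(u-l)/K$. Distinct points stay apart by at least $\beta$ times the smallest gap in $A$. For large $K$, the successor of each point is therefore its unique nearest point in the sense of $\delta$, and is within reach. In the last layer each point travels at most $\beta(u-l)$, so the same holds if $\beta$ is small relative to the gaps in $\psi(A)$. The squared reaches sum to $O(1/K+\beta^2)$. ◁

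The second is to compare its true expected profit with a threshold.

**Lemma 5.** *Let $A\subset(l,u)$ be finite and $\sigma\in\{-1,1\}$. For a sufficiently small reach $d$, let $A_s$ consist of the points*
$$\rho^{+}=\frac{\rho}{1-\sigma d/4},\qquad\rho^{-}=\frac{\rho}{1+\sigma d/2}\qquad(\rho\in A).$$
*For every $Y>1$ there are handicaps such that, at each admissible $(\rho,D)$ with $\rho\in A$, the winner is $\rho^+$ if $\rho D>Y$ and $\rho^-$ if $\rho D<Y$.*

**Proof.** We have $\delta(\rho,\rho^+)=d/4$ and $\delta(\rho,\rho^-)=d/2$. For small $d$ all other points of $A_s$ are out of reach of $\rho$, so their speeds are negative. Let $q^\pm$ be the predictions of $(\rho^\pm,H_s)$ at $\rho$, and put $q^0=H_{s-1}/\rho$. Then $q^0<q^-<q^+<1/\rho$. For every real $x$,
$$\phi(x,q^\pm)-\phi(x,q^0)=(x-m^\pm)\int_{q^0}^{q^\pm}\frac{dq}{V(q)},$$
where $m^\pm$ is the mean of $[q^0,q^\pm]$ under the weight $1/V$. Thus $m^-<m^+<1/\rho$.

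Take $\chi(\rho^\pm)$ proportional to the displayed expression at $x=y:=Y/\rho$, with one normalizing factor for the whole layer. These numbers are positive. Up to the common factor, the two speeds are
$$\frac{D-m^\pm}{y-m^\pm}=1+\frac{D-y}{y-m^\pm}.$$
Both are positive. That of $\rho^+$ is the larger if $D>y$ and the smaller if $D<y$. ◁

INSTRUCTIONS

Let $\Lambda=\{l+\zeta,l+2\zeta,\dots,u-\zeta\}$ be a lattice of prices with mesh $\zeta$. We use two kinds of *instruction* for a firm whose position is in $\Lambda$.

A *move* applies a nondecreasing map $\Lambda\to\Lambda$, and is realized by Lemma 4. We specify such a map only at the positions that matter, and extend it monotonically to the others.

A *test with threshold $Y$ and direction $\sigma$* changes the position by $\sigma\zeta$ if expected profit exceeds $Y$, and otherwise leaves it unchanged. It is realized by the layer of Lemma 5 with $A=\Lambda$, followed by Lemma 4 for the map
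$$\rho^+\mapsto\rho+\sigma\zeta,\qquad \rho^-\mapsto\rho,$$
truncated at the ends of $\Lambda$. We take $d$ so small that $|\rho^\pm-\rho|<\zeta/2$. The map is then nondecreasing.

A firm that an instruction does not concern *waits*. It receives the same number of layers with the same reaches, each with set $\Lambda$ and handicaps 1. Its winner is always its present position.

## 5. The construction of the priors

The layers are grouped into *rounds* $k=k_0,k_0+1,\dots$. The number $k_0\ge3$ is large and depends only on $P$ and $\bar x$. We mostly suppress the index $k$.

THE DATA OF A ROUND

Divide $P$ into $2^m$ equal closed intervals, the *cells of generation $m$*. A product of $n$ such cells is a *box of generation $m$*. Put $\Delta=2^{-k}(u-l)$. The *grid* consists of the midpoints of the cells of generation $k$. For every $m\le k$, each grid point is interior to exactly one cell of generation $m$.

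Firms will carry *labels* in $\{1,\dots,2^k\}$. We form a list of pairs (label, direction), called the *tour*. Run through all vectors $(z_a)\in\{0,\dots,2^k-1\}^{2^k}$. For each vector and each label $a$, write $2^k$ copies of $(a,-1)$ followed by $z_a$ copies of $(a,+1)$. At the very end add one arbitrary pair.

Suppose firms with distinct labels stand at grid points in a box. Read $(a,\sigma)$ as an order to the firm labelled $a$, if there is one, to go one grid point in direction $\sigma$ unless this would leave the box. Then every grid profile in the box occurs immediately before some entry of the tour.

Let $N$ be $k+1$ times the length of the tour, so that $N\ge2^k$. Put
$$B=\lceil u\bar x\rceil,\qquad W=\frac{\Delta}{8N},\qquad M=\lceil W^{-2}\rceil,\qquad\zeta=\frac{W}{M^2}.$$
We take $k_0$ so large that $W\le1$ and $M>4B$ in every round. The lattice $\Lambda$ with mesh $\zeta$ contains the grid. Finally, put
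$$Q=k\,2^k|\Lambda|^k,\qquad\kappa=\frac1{3MQ},\qquad\eta_k=\frac{\zeta\kappa}{k}.$$

The *type* of a firm is a sequence of independent, uniformly distributed digits, three for each round:

* a label in $\{1,\dots,2^k\}$;
* a number $b\in\{1,\dots,2^k\}$;
* a number $g\in\{0,\dots,Q-1\}$.

Through a mixed-radix expansion, we identify the type with a uniform number $\xi\in[0,1]$.

THE OPENING OF A ROUND

Every firm starts the round with the following.

(O1) A diffuse layer.

(O2) A finite layer with handicaps 1, reach $2^{k+1}\zeta/l$ and set $\Lambda\cap(l+b\zeta+2^k\zeta\mathbb Z)$.

(O3) The move to the nearest grid point, with ties resolved downward.

In (O2) there is a winner within $2^k\zeta$ of any entry position, except at a *tie point*. The tie points are the harmonic means of adjacent elements of the set.

RECORDINGS AND COMPARISONS

The remaining instructions are addressed to labels. A firm whose label is not addressed waits.

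A *recording in direction $\sigma$* consists of $BM$ consecutive tests in that direction, with thresholds
$$1+\frac{j-g/Q}{M},\qquad j=1,\dots,BM .$$
It displaces the firm by about $\sigma\zeta M(R_i-1)$. The firm's expected profit is thereby written into the last digits of its price.

The rest of the round consists of $N$ *steps*. The tour is read once for each generation $m=k,k-1,\dots,0$, in this order, with one step for each entry. Step $\nu\in\{1,\dots,N\}$ has *tolerance*
$$\varepsilon_\nu=\frac{1+\nu/N}{k}.$$

Consider a step whose entry is $(a^*,\sigma)$. During the step we write a firm's position as $r+\sigma o$. Here $r$ is the grid point at which it started the step, and $o$ is its *offset*. Until the last move of the step, offsets are smaller than $3W<\Delta/2$ in modulus, so $r$ can be read from the position. Offset $W$ is called a *raised flag*, and offset 0 a *lowered flag*.

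For labels $a,a'$ and a sign $\sigma'$, the *comparison* $(a,a',\sigma')$ is the following sequence of instructions. It starts and ends with all offsets in $\{0,W\}$.

1. Label $a$ records in direction $-\sigma\sigma'$.
2. If $a'=a$, label $a$ adds $W$ to its offset. If $a'\ne a$, label $a'$ changes offset $W$ to $2W$ and leaves offset 0 unchanged.
3. Label $a$ records in direction $\sigma\sigma'$.
4. The move in item 2 is undone.
5. Label $a$ replaces its offset by $W$ if it exceeds $\zeta MW\cdot\text{cut}$, and by 0 otherwise.

For $a'\ne a$ we take $\text{cut}=1/k$. For $a'=a$ we take $\text{cut}=\varepsilon_\nu/|y-r|$, where $y=u$ if $\sigma\sigma'=1$ and $y=l$ otherwise.

Each of these moves is nondecreasing in the position. The recordings change an offset by at most $BM\zeta<W/4$. Also $\text{cut}\le4/(k\Delta)$ if $a'=a$, so in both cases $\zeta MW\cdot\text{cut}<W/2$. A comparison therefore never lowers a raised flag.

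The step itself has three parts.

(S1) Perform the comparisons $(a,a,\pm1)$ for all labels $a$.

(S2) Perform the comparisons $(a,a',\pm1)$ for all $a\ne a'$. Do this $2^k$ times.

(S3) Label $a^*$ moves to $r+\sigma\Delta$ if its flag is raised and this point lies in the same cell of generation $m$ as $r$. In all other cases a firm returns to $r$.

The maps in (S3) are also nondecreasing.

THE WEIGHTS

Realize all instructions as in Section 4, with numbers of layers and reaches that are common to all types. For large $k_0$, the squared reaches of the layers (O2) sum to at most $\frac14$, because $2^k\zeta\le\Delta/8$. Choose all other reaches of round $k$ so that their squares sum to at most $2^{-k}$. This determines the heights, and then the handicaps.

It remains to choose $T_2,T_3,\dots$, which we do inductively and in the same way for all types. Let $s$ belong to round $k$. If layer $s$ is finite, compactness gives a common positive winning margin $\gamma$ over the following admissible pairs $(\rho,D)$:

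* in a move or a wait, those with $\rho$ in the prescribed finite set;
* in the first layer of a test, those with $\rho\in\Lambda$ and $|\rho D-Y|\ge\kappa/2$;
* in (O2), those with $\rho$ at distance at least $\zeta/4$ from the tie points.

Choose $T_s\ge T_{s-1}^5$ so large that $T_s^{-1/30}\le\min(\eta_k,l/3)$ and that Lemma 2 or Lemma 3 applies with this $\gamma$ and with $\eta=\eta_k$. This is possible for all types at once, since the layers up to $s$ depend on finitely many digits. The bound $l/3$ ensures that the pairs $(\rho,D_{t+1})$ in Lemma 2 are admissible.

Put $Z=\sum_se^{-T_s}$ and define
$$\mu^\xi=Z^{-1}\sum_{s\ge1}w_s .$$
Nothing in the construction depends on $n$ or on the demand system. Note also that $Z$ does not depend on $\xi$.

## 6. Convergence of prices

Fix a market that satisfies Assumptions 1–3. For each firm fix $\alpha_i\in(0,1]$ and a probability measure $\bar\mu_i$ on $\{\theta\in\Theta:h\le\frac12\}$. Give firm $i$ the prior
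$$(1-\alpha_i)\,\bar\mu_i+\alpha_i\,\mu^{\xi_i}.\tag{6}$$
This is a layered prior, with $w_0=Z(1-\alpha_i)\bar\mu_i/\alpha_i$. In the next two lemmas the types are drawn uniformly, independently of each other and of the shocks. Constants in $O(\cdot)$ may depend on the market, but not on $k$.

**Lemma 6.** *Almost surely, the following holds in every sufficiently late round $k$.*

*(a) The labels are distinct, and after (O2) all positions are in $\Lambda$.*

*(b) From (O3) onward the positions obey the instructions. A test of firm $i$ is decided by the value of $R_i$ at the current profile of positions. In each of these stages, a firm's prices are within $\eta_k$ of the interval between its consecutive positions.*

*(c) In (O1) and (O2), each firm's prices and positions are within $\Delta/4$ of its final position in round $k-1$.*

**Proof.** Almost surely, the following four statements hold in all late rounds.

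First, all firms are regular at all stages, by Lemma 1.

Second, the labels are distinct. This fails with probability at most $n^22^{-k}$, which is summable.

Third, for every firm $i$ and every $p\in\Lambda^n$, all thresholds of firm $i$ are farther than $\kappa$ from $R_i(p)$. Indeed, the thresholds for all values of $g$ together are distinct points spaced $3\kappa$ apart. So each pair $(i,p)$ rules out at most one value of that firm's $g$. For $k\ge n$ the statement fails with probability at most $n|\Lambda|^n/Q\le2^{-k}$.

Fourth, each firm enters (O2) at distance at least $\zeta/4$ from its tie points. Lemma 3(a) provides the entry position, and Lemma 8 in Appendix C provides the distance.

Lemma 2 applied to (O2) now gives (a). We prove (b) by induction on the stages. Lemma 2 applies directly to moves and waits, since their winners do not depend on demand.

Consider the first layer $s$ of a test of firm $i$, with current profile $p\in\Lambda^n$. All other firms wait. By Lemma 2 their prices are within $\eta_k$ of their positions for $\sqrt{T_s}\le t\le T_s^2$. On firm $i$'s set $E_s$, its own price is within $\eta_k$ of $p_i$ as well. There we have
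$$p_iD_{i,t+1}=R_i(p)+O(\eta_k).$$
For large $k$ the error is less than $\kappa/2$. By the third statement, the prescribed point wins with the required margin throughout $E_s$, and Lemma 2 applies. This proves (b).

Finally, apply Lemma 3(b) to (O1) and Lemma 2 to (O2). They bound the deviation in (c) by $2^k\zeta+2\eta_k\le\Delta/4$. ◁

**Lemma 7.** *Almost surely, the following holds in every sufficiently late round $k$. The final profile $r^k$ satisfies $\Gamma(r^k)\le3/k$. If a box of generation $m\le k$ contains both a first-order equilibrium and the profile reached after (O3), then the positions stay in that box for the rest of the round.*

**Proof.** Consider step $\nu$, starting from the grid profile $r$. Take a comparison in which firm $i$ has label $a$.

Recordings displace firm $i$ by $O(M\zeta)=O(1/M)$, so they change $R_i$ by $O(1/M)$. The thresholds are $1/M$ apart. The number of tests passed in a recording is therefore $M(R_i-1)+O(1)$, with $R_i$ evaluated at the current profile without these displacements.

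All positions are within $3W$ of $r$, and $1/(MW)\le W$. So the net change in $i$'s offset in items 1–4, divided by $\zeta MW$, equals
$$\begin{cases}\sigma\sigma'\,\partial_jR_i(r)+O(W)&\text{if item 2 displaces firm }j,\\ O(W)&\text{if item 2 displaces no firm.}\end{cases}\tag{7}$$

Put $\beta=1/(3kN)$. Since $W=O(2^{-k}/N)$, we have $W=o(\beta)$. Taking $j=i$ in (7) shows that, for large $k$,

* (S1) raises some flag if $\Gamma(r)>\varepsilon_\nu+\beta$;
* (S1) raises no flag if $\Gamma(r)<\varepsilon_\nu-\beta$.

If (S1) raises no flag, then by the second line of (7) neither does (S2), and the profile is unchanged. We say that the market *rests*.

Suppose instead that (S1) raises a flag. For $j\ne i$ we have $\partial_jR_i=p_i\partial_jD_i$. By Assumption 3 and compactness, there is $c>0$ such that
$$\max_{j\in S,\ i\notin S}|\partial_jR_i(p)|\ge c$$
for all $p$ and all nonempty proper $S$. Let $S$ be the set of firms with raised flags. When $k$ is large, (7) shows that each sweep of (S2) enlarges $S$ until it contains every firm. Then (S3) executes the entry of the tour.

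If the market rests at step $\nu$, then $\Gamma(r)\le\varepsilon_\nu+\beta<\varepsilon_{\nu+1}-\beta$. So it rests at all later steps of the round.

Now take a box as in the statement. The readings of the tour for generations $k,\dots,m$ do not leave it. Suppose the market has not rested by the end of the reading for generation $m$. Then every entry of that reading was executed, so every grid profile in the box was the starting point of a step. One of these profiles is within $\Delta$ of the equilibrium in each coordinate. There $\Gamma=O(\Delta)<1/k-\beta$, so the market did rest, a contradiction. Hence it comes to rest inside the box.

The box $P^n$ of generation 0 contains an equilibrium. So the market comes to rest in every late round, and $\Gamma(r^k)\le2/k+\beta\le3/k$. ◁

We arrive at the main result.

**Theorem 1.** *There is a family $(\mu^\xi)_{\xi\in[0,1]}$ of priors on the compact set $\Theta$ of linear demand curves, depending only on $P$, $\bar x$ and the conjectured error distribution, with the following property. Take any number of firms, any market that satisfies Assumptions 1–3, and any $\alpha_i$ and $\bar\mu_i$ as in (6). Then for Lebesgue-almost every $(\xi_1,\dots,\xi_n)$, the prices of myopic Bayesian firms with the priors (6) converge almost surely to a first-order equilibrium.*

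*If each $R_i$ is pseudo-concave in $p_i$, the limit is a Bertrand–Nash equilibrium.*

**Proof.** By Fubini's theorem it suffices to prove almost sure convergence with random types. Consider a path on which Lemmas 6 and 7 hold, and fix a generation $m$.

There are finitely many boxes of generation $m$. On each one that contains no equilibrium, $\Gamma$ is bounded away from zero. Since $\Gamma(r^k)\to0$, we can choose a late round $k\ge m$ such that the box containing $r^k$ contains an equilibrium.

The coordinates of $r^k$ are midpoints of cells of generation $k$. By Lemma 6(c), the opening of round $k+1$ keeps every position in the same cell. By Lemma 7, the rest of that round stays in the chosen box. By induction, all later positions lie in it.

By Lemma 6, the distance from $p_t$ to this box tends to zero. As $m$ was arbitrary, $(p_t)$ is a Cauchy sequence. Its limit $p^*$ is also the limit of $(r^k)$, so $\Gamma(p^*)=0$. ◁

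**Remarks.** The types are drawn once, before trade begins. After that, each price is the unique maximizer of expected profit, and a function of the firm's own sales history. The theorem does use that the firms start at the same date and draw from the same family. It gives no useful bound on the time to equilibrium. ◁

## 7. The nature of limit beliefs

**Theorem 2.** *In the setting of Theorem 1, the belief $\mu_{it}$ almost surely converges weakly to the Dirac measure at $(p_i^*,1)$, where $p^*$ is the limit price vector.*

**Proof.** The argument is that of Berk (1966). By Lemma 1 and Theorem 1,
$$L_{it}(\theta)/t\to\phi\bigl(D_i(p^*),q_\theta(p_i^*)\bigr)$$
uniformly on $\Theta$. By (1) and (2), this continuous function has the unique maximizer $(p_i^*,1)$. The diffuse layers give positive prior mass to every neighbourhood of that point. Hence the posterior mass outside any such neighbourhood tends to zero. ◁

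Dirac measures are fixed points of Bayes' rule, so the limit is also a conjectural equilibrium in the sense of STV. At an interior limit, each firm has the right elasticity of demand. It has the wrong level, since it expects a profit of 1 and earns at least 2 on average. Thus 'no statistical surprise' fails. The next result shows that no choice of conjectures could have preserved it.

**Theorem 3.** *Fix any conjectures and any prior for firm $i$ in the model of STV. There is a countable set $\mathcal C$ of prices with the following property. If firm $i$ faces no statistical surprise in a market, and its price converges there to a given number $y$ with positive probability, then $y\in\mathcal C$.*

**Proof.** The firm's prices are functions of its own history, and its subjective law does not depend on the market. The events $\{\lim_tp_{it}=y\}$ are disjoint. Let $\mathcal C$ be the countable set of $y$ for which this event has positive subjective probability. Absolute continuity gives the claim. ◁

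Consider a family of markets, each with a unique equilibrium, in which firm $i$'s equilibrium prices are all different. By Theorem 3, convergence to equilibrium is compatible with 'no statistical surprise' in only countably many of them. A process that finds the equilibrium of an unknown market must therefore involve some surprise. We do not know whether Theorem 1 can hold with linear conjectures and sales forecasts that become correct in the limit.

## APPENDIX A. FINITE LAYERS

In this Appendix and the next we write $T=T_s$, and call a line *old* if its height is at most $H_{s-1}$. The old lines have $w$-mass at most $s+1$. Positive constants $c,C$ may change from line to line. They, and the terms $o(\cdot)$ as $T\to\infty$, depend only on the data listed before Lemma 2. By (5), for large $T$ the layers after $s$ have posterior mass at most $e^{-T}$ up to date $T^2$.

**Proof of Lemma 2.** Put $\theta^*=(r^*,H_s)$, and let $J$ be the interval between $\rho$ and $r^*$. Since $v(r^*)\ge\gamma$, we have $\rho\,q_{\theta^*}(\rho)\ge H_{s-1}+c$. Conjectured profit under $\theta^*$ increases as the price goes from $\rho$ to $r^*$. By (1), we may thus decrease $\eta$ so that:

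(i) at prices within $\eta$ of $J$, the line $\theta^*$ predicts at least $c$ more than every old line;

(ii) at prices within $\eta$ of $r^*$, it also predicts at least $c$ more than every other line of layer $s$.

*Step 1. The winner arrives first.* Let $t^*=\min(t_s,\lceil2T/\gamma\rceil)$, so that $cT\le t^*\le CT$. Let $\bar D$ be the average of $D_{t+1}$ over $\sqrt T\le t<t^*$. Speeds are affine in $D$, so $r^*$ wins at $(\rho,\bar D)$ with margin $\gamma$. By regularity and the entry condition,
$$L_{t^*}(\theta)=t^*\phi(\bar D,q_\theta(\rho))+o(T)\quad\text{uniformly in }\theta.\tag{8}$$

No old line predicts more than $H_{s-1}/\rho$ at $\rho$. The lines of layer $s-1$ with $|r-\rho|\le1/T$ have mass at least $c/T$. Hence
$$\log\int_{\rm old}e^{L_{t^*}}dw=t^*\phi(\bar D,H_{s-1}/\rho)+o(T).\tag{9}$$
So at date $t^*$ the log posterior odds of $(r,H_s)$ against the old lines are
$$\chi(r)\,\bigl(t^*v(r)-T\bigr)+o(T),$$
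with speeds evaluated at $(\rho,\bar D)$.

One observation multiplies a posterior probability by at most a constant. Since $t^*\le t_s$, the lines that are not old have mass at most $C/T$ at $t^*$. The log odds are therefore negative, which gives $t^*v(r^*)\le T+o(T)$. This excludes $t^*=\lceil2T/\gamma\rceil$, so $t^*=t_s$.

For $r\ne r^*$ the margin now gives $t^*v(r)-T\le-cT$. The other lines of layer $s$ thus have mass at most $e^{-cT}$ at date $t_s$. By the definition of $t_s$, the line $\theta^*$ has mass at least $1/(2T)$.

*Step 2. The takeover.* Put $t'=t_s+\lceil T^{9/10}\rceil$. Between $t_s$ and $t'$ all log-likelihoods change by $o(T)$. So the other lines of layer $s$ keep a mass of at most $e^{-cT}$.

The same is true of the old lines with $|r-\rho|>\eta/2$. Indeed, by (1) they predict at most $H_{s-1}/\rho-c$ at $\rho$, and (8) and (9) apply. By (3), the price $p_{t+1}$ is within $\eta$ of $J$ for $t_s\le t\le t'$.

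By (i) and (2), the difference $\bar L_t(\theta^*)-\bar L_t(\theta)$ then grows by at least $c$ per period for every old $\theta$. At date $t'$ the log odds of $\theta^*$ against the old lines are at least
$$-\log(2T)+cT^{9/10}-4(t')^{3/4}.$$
Its log odds against all other lines of height at most $H_s$ together are therefore at least $cT^{9/10}$.

*Step 3. The winner stays.* We use induction on $t$ for $t'\le t<t_{s+1}$. Suppose that $p_{t'+1},\dots,p_t$ are within $\eta$ of $r^*$. By (i), (ii) and regularity, the last-mentioned log odds at date $t$ are at least
$$cT^{9/10}+c(t-t')-4t^{3/4}\ \ge\ t^{3/4}.$$
For $t\le2t'$ the first term gives this inequality, and for $t>2t'$ the second does. By (3),
$$|p_{t+1}-r^*|\le C\bigl(e^{-t^{3/4}}+1/T_{s+1}\bigr).$$
This is less than $\eta$, which continues the induction. For $t\ge\sqrt{T_{s+1}}$ it is less than $T_{s+1}^{-1/30}$, so the firm enters stage $s+1$ at $r^*$. The dates of $I_s$ before $t_s$ are covered by the entry condition. ◁

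## APPENDIX B. DIFFUSE LAYERS

**Proof of Lemma 3.** Write $z=1/r$ and $G_t(z)=\bar L_t(1/z,H_s)$. By (1), the summand of $G_t$ for date $\tau$ is
$$\phi\Bigl(D_\tau,\ \frac{H_s}{p_\tau}\bigl(1-(1-p_\tau z)^2\bigr)\Bigr).$$
Its derivative vanishes at $z=1/p_\tau$, and by (2) its second derivative lies in $[-C,-c]$. So $G_t$ has a unique maximizer $z_t\in[1/u,1/l]$, and $G_t'(z_t)=0$. For every $\rho\in P$, strong concavity gives
$$|z_t-1/\rho|\le\frac Ct\sum_{\tau\le t}|p_\tau-\rho|,\qquad|z_{t+1}-z_t|\le\frac Ct\,|z_t-1/p_{t+1}|.\tag{10}$$

Let $t\ge\sqrt T$. Integrating over $|z-z_t|\le1/t$ and using regularity, we get
$$\int e^{L_t}dw_s\ge\frac ct\exp\bigl(G_t(z_t)-t^{3/4}-T\bigr).\tag{11}$$
On the set $|z-z_t|>t^{-1/10}$ we have $G_t(z)\le G_t(z_t)-ct^{4/5}$. Hence, for large $T$,
$$\mu_t\bigl(|z-z_t|>t^{-1/10}\ \big|\ h=H_s\bigr)\le1/t.\tag{12}$$

(a) Raise an old line $\theta$ vertically until it first touches the hyperbola $H_s/p$ over $P$, say at $r$. It has been raised by at least $(H_s-H_{s-1})/u$. If $r$ is interior, the raised line is the tangent $q_{(r,H_s)}$. If $r$ is an endpoint, it lies below this tangent on $P$. By (2),
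$$\bar L_t(\theta)\le G_t(z_t)-ct\quad\text{for all old }\theta .$$
By (11), there is a constant $K$ such that the old lines have posterior mass at most $1/t$ for $t\ge KT$.

On $I_s$ the later layers have mass at most $1/T_{s+1}\le t^{-1/2}$. So (3) and (12) give $|1/p_{t+1}-z_t|\le Ct^{-1/10}$ for $t\in I_s$ with $t\ge KT$. Summing the second inequality in (10) yields
$$|p_{t'+1}-p_{t+1}|\le Ct^{-1/10}\qquad\text{for }KT\le t\le t',\ t'\in I_s.\tag{13}$$
At $t=\lceil\sqrt{T_{s+1}}\rceil$ the right side is at most $CT_{s+1}^{-1/20}\le T_{s+1}^{-1/30}$. This proves (a).

(b) By the entry condition and (13), it suffices to show that $|p_{t+1}-\rho|=o(1)$ for $t_s\le t\le\lceil KT\rceil$, if there are such dates. Put $a_t=t^{-1}\sum_{\tau\le t}|p_\tau-\rho|$. We claim that on these dates
$$|p_{t+1}-\rho|\le Ca_t+o(1).\tag{14}$$

Conditional on layer $s$, the posterior concentrates on $|r-\rho|\le Ca_t+o(1)$, by (10) and (12). Since layer $s-1$ is finite, the atom $(\rho,H_{s-1})$ predicts at least $c$ more at $\rho$ than every other old line $\theta$ in the support of $w$. Thus
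$$\bar L_t(\rho,H_{s-1})-\bar L_t(\theta)\ge t(c-Ca_t).$$
If $a_t\le c/(2C)$, this atom has probability $1-o(1)$ conditional on the old lines, and (14) follows from (3). Otherwise (14) holds trivially with a larger constant.

Now (14) gives $a_{t+1}\le(1+C/t)a_t+o(1)/t$. The entry condition gives $a_{t_s}=o(1)$, and the ratio $KT/t_s$ is bounded. Hence $a_t=o(1)$ throughout, and (14) completes the proof. ◁

## APPENDIX C. TIES AT THE OPENING OF A ROUND

Let $s$ be the layer (O2) of round $k$, and let $\rho_i$ be the price of firm $i$ at date $\lceil\sqrt{T_s}\rceil+1$. The tie points are random, but $\rho_i$ is not quite independent of them, since layer $s$ has positive weight from the start. We show that the dependence is negligible.

**Lemma 8.** *In the setting of Section 6, almost surely, for all large $k$ each $\rho_i$ is at distance at least $\zeta/4$ from the tie points of firm $i$.*

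**Proof.** Consider a second process, marked by tildes, with the same shocks but with all layers from $s$ onward removed from every prior. The remaining layers depend only on the digits of earlier rounds, and $w_0$ does not depend on the type. So $\tilde\rho_i$ is independent of firm $i$'s digit $b$ in round $k$.

The harmonic mean of $r$ and $r+2^k\zeta$ has derivative at least 1 with respect to $r$. Each $r\in\Lambda$ belongs to the set in (O2) for exactly one value of $b$. The tie points for all values of $b$ together are therefore at least $\zeta$ apart. Hence $\tilde\rho_i$ is within $\zeta/3$ of a tie point of firm $i$ with probability at most $2^{-k}$.

Put $U_t=\max_i\sup_\theta|L_{it}(\theta)-\tilde L_{it}(\theta)|$. The density of $\mu_{it}(\cdot\mid h<H_s)$ with respect to $\tilde\mu_{it}$ lies between $e^{-2U_t}$ and $e^{2U_t}$. With (5) and the formula for the price, this gives
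$$\|p_{t+1}-\tilde p_{t+1}\|\le CU_t+Ce^{Ct-T_s}.$$
Here constants may depend on the market, but not on $k$. Moreover,
$$U_{t+1}\le U_t+C\|p_{t+1}-\tilde p_{t+1}\|+C\|x_{t+1}-\tilde x_{t+1}\|.$$

The shock $\omega_{t+1}$ is independent of both price vectors. By Assumption 1, the expectation of the last term is at most $C\,\mathbb E\|p_{t+1}-\tilde p_{t+1}\|$. Starting from $U_0=0$, induction gives
$$\mathbb E|\rho_i-\tilde\rho_i|\le\exp\bigl(C\sqrt{T_s}-T_s\bigr).$$

By construction $T_s\ge1/\zeta$. Markov's inequality therefore bounds the probability that $|\rho_i-\tilde\rho_i|>\zeta/12$ by $12\,T_s\exp(C\sqrt{T_s}-T_s)$. This bound and $2^{-k}$ are both summable over the rounds. The Borel–Cantelli lemma completes the proof. ◁
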